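# The Truncated Gaussian Approximation Bounds the Expected Information Gain from Below and at Least Halves the Laplace Error for Linear Models with Uniform Priors on Convex Bodies

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the prior has bounded support, Bisetti, Kim, Knio, Long and Tempone replace the Laplace approximation $L$ of the expected information gain $I$ by a truncated Gaussian approximation $T$. We ask what the truncation guarantees when the noise is not small. For a linear model of full rank, with additive Gaussian noise and a uniform prior on a convex body, we prove that

$$\tfrac12(L+I)\le T\le I$$

in every dimension and at every noise level. Truncation therefore never overshoots, and it removes at least half of the Laplace error. Neither fraction, $1/2$ or $1$, can be improved over this class of problems. The two approximations together give the enclosure $T\le I\le 2T-L$. The inequality $T\le I$ also holds for under-determined linear models and for every log-concave prior of compact support. For nonlinear models we obtain an enclosure from global upper and lower Lipschitz bounds on the forward map.

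KEY WORDS: Bayesian optimal experimental design; Expected information gain; Laplace approximation; Truncated Gaussian approximation; Log-concave priors; Heat flow

## 1. INTRODUCTION

Bayesian experimental design ranks experiments by their expected information gain, which is a nested integral and is expensive to estimate [14]. The Laplace method removes the inner integral [16], and it also supplies importance sampling distributions [3]. It ignores the boundary of the parameter domain, however. With the uniform priors common in chemical kinetics, much of the Gaussian mass may lie outside that domain. Bisetti et al. [4] therefore center a Gaussian at the true parameter, restrict it to the domain, and compute its information gain by rejection sampling.

Their error analysis is asymptotic, but their method is most useful when the posterior is as wide as the prior. In that regime, removing the average over the measurement noise is a substantial step. For a linear model it is the only approximation made, because the truncated Gaussian is the exact posterior for noise-free data. (Such data are called Asimov data in particle physics [8].) This raises two questions. Does the resulting error have a sign? How much of the Laplace error is sure to be removed?

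We answer both for linear models with Gaussian noise and uniform priors on convex bodies. The truncated Gaussian value is always a lower bound, and the guaranteed fraction is exactly one half. We know of no earlier non-asymptotic result of either kind for this approximation.

The closest earlier bounds are those of Haussler and Opper [12], which hold for general priors and likelihoods. In the notation of Section 2 they read $\Psi(1/4)\le I\le\Psi(1)$, whereas $T=\Psi(1)-\Psi'(1)$. For a uniform prior in dimension $d$, they miss $I$ by $(\log4-1)d/2$ and $d/2$ as the noise vanishes. Doumbouya, Vidard and Zahm [9] recently gave certified bounds in terms of covariance and Fisher information matrices. In our setting their incremental upper bound is the Gaussian maximum-entropy bound, whose gap also persists at small noise. The enclosure proved here has width at most $I-L$, which tends to zero with the noise. Its upper end is not informative at large noise, where $L\to-\infty$.

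Section 2 defines the approximations and states the main theorem. Section 3 proves the two inequalities by a heat flow analysis. Section 4 establishes sharpness and draws consequences for design, and Section 5 concludes.

## 2. EXPECTED INFORMATION GAIN AND ITS APPROXIMATIONS

### 2.1. Data, model and information gain

For a fixed design, the data are

$$y=G\theta_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Sigma_\epsilon),\qquad H:=G^\top\Sigma_\epsilon^{-1}G .$$

The parameter $\theta_0\in\mathbb R^d$ is independent of $\epsilon$. Its prior density $\pi$ is log-concave and has compact support $\Theta$. The main example is the uniform density on a convex body. The expected information gain is

$$I=\mathbb E\,D_{KL}\big(\pi(\cdot\mid y)\,\|\,\pi\big).$$

### 2.2. Laplace and truncated Gaussian approximations

Write $\|\theta\|_H^2=\theta^\top H\theta$, and define

$$\phi(\theta\mid\theta_0)\propto\pi(\theta)\,e^{-\|\theta-\theta_0\|_H^2/2},\qquad T=\mathbb E\,D_{KL}\big(\phi(\cdot\mid\theta_0)\,\|\,\pi\big).$$

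When $H$ is invertible, also define

$$L=\tfrac12\log\det H-\tfrac d2\log(2\pi e)-\log\|\pi\|_\infty .$$

For a uniform prior and invertible $H$, $L$ is the Laplace approximation, and $T$ is the quantity estimated by Algorithm 1 of [4]. For singular $H$, our $T$ is not the slice-wise formula in Theorem 4 of [4].

The function

$$\Psi(s)=-\mathbb E\log\int\pi(\theta)\,e^{-s\|\theta-\theta_0\|_H^2/2}\,d\theta$$

is concave, and $T=\Psi(1)-\Psi'(1)$.

**Theorem 1**

*For the model of Section 2.1, the following hold.*

*(a) $T\le I$, whatever the rank of $H$.*

*(b) If $H$ is invertible, then $I\le 2T-L$.*

*In particular, for a uniform prior on a convex body and invertible $H$,*

$$0\le I-T\le\tfrac12\,(I-L). \tag{1}$$

*Proof*

The case $H=0$ is trivial. Otherwise write $H=W^\top W$, where $W$ has full row rank, and put $X=W\theta_0$. By Prékopa's theorem, $X$ has a log-concave density $p$ of compact support.

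The data have a sufficient statistic $X+Z$, with $Z$ standard Gaussian. All ratios of posterior to prior depend on $\theta$ only through $W\theta$. Hence $I$ and $T$ are unchanged when we pass to the model with prior $p$ and $H=\mathrm{Id}$.

If $H$ is invertible, then $\|p\|_\infty=\|\pi\|_\infty/\sqrt{\det H}$, so $L$ is unchanged as well. For the reduced model, (b) is Theorem 2 and (a) is Theorem 3 below. $\square$

## 3. BOUNDS ON THE INFORMATION GAIN

Throughout this section $H=\mathrm{Id}$, and $X$ has a log-concave density $p$ on $\mathbb R^d$ with compact support $K$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_*$ for the sum of the singular values of a matrix.

### 3.1. Heat flow

Let $B$ be a Brownian motion independent of $X$, and put $Y_t=X+B_t$. Let $P_t$ be the heat semigroup, and put $u_t=-\log P_tp$. The posterior of $X$ given $Y_t=y$ is

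$$\mu_{t,y}(dx)\propto p(x)\,e^{-|x-y|^2/2t}\,dx .$$

Its mean is $a_t(y)=y-t\nabla u_t(y)$, and its covariance is $t\,\mathrm{Id}-t^2\nabla^2u_t(y)$. As for any such exponential family, $a_t$ is a diffeomorphism from $\mathbb R^d$ onto $\operatorname{int}K$. Since $P_tp$ is log-concave,

$$0\preceq\nabla^2u_t\preceq \mathrm{Id}/t. \tag{2}$$

Because $K$ is compact, $\nabla u_t$ grows at most linearly and all higher spatial derivatives are bounded, locally uniformly in $t>0$. This justifies the integrations by parts and the martingale arguments below.

Set

$$R_t=u_t-\tfrac t2|\nabla u_t|^2,\qquad D_t=R_t+\tfrac t2\Delta u_t .$$

By (2), $R_t(y)\ge u_t(a_t(y))$, and therefore

$$R_t\ge-\log\|p\|_\infty. \tag{3}$$

Put $h_0=\frac d2\log(2\pi e)$ and $h(t)=\mathbb Eu_t(Y_t)$. The formulas for the posterior mean and covariance give $D_{KL}(\mu_{1,y}\|p)=D_1(y)-h_0$. Thus

$$I=h(1)-h_0,\qquad T=\mathbb ED_1(X)-h_0,\qquad L=-\log\|p\|_\infty-h_0. \tag{4}$$

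We have $\partial_tu=\frac12(\Delta u-|\nabla u|^2)$, so $D_t=u_t+t\,\partial_tu_t$. Let $\mathcal L=\partial_t-\frac12\Delta+\nabla u_t\cdot\nabla$. Differentiating the equation for $u$ gives

$$\mathcal Lu=\tfrac12|\nabla u|^2,\qquad\mathcal L\,\partial_tu=0,\qquad\mathcal L\,\nabla^2u=-(\nabla^2u)^2,\qquad\mathcal LD=\tfrac12\Delta u. \tag{5}$$

Integration by parts gives $\frac d{dt}\mathbb EF(t,Y_t)=\mathbb E\,\mathcal LF(t,Y_t)$. It also shows that the Fisher information satisfies

$$J(t):=\mathbb E|\nabla u_t(Y_t)|^2=\mathbb E\Delta u_t(Y_t).$$

We obtain the classical identities (see, for example, [18])

$$h'=\tfrac12J,\qquad J'=-\mathbb E|\nabla^2u_t|^2,\qquad J''=\mathbb E|\nabla^3u_t|^2+2\,\mathbb E\operatorname{tr}(\nabla^2u_t)^3, \tag{6}$$

where the derivatives of $u_t$ are evaluated at $Y_t$.

### 3.2. Convexity and integration by parts

The first lemma is essentially known. Part (i) is the second-order Poincaré inequality of Cordero-Erausquin, Fradelizi and Maurey [7], with the mean of the gradient retained. Part (ii) is a form of the Stein kernel bound in [11].

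**Lemma 1**

*Under $\mu_{t,y}$, the following hold.*

*(i) For every polynomial $f$,*

$$\operatorname{Var}f\le\tfrac t2\big(\mathbb E|\nabla f|^2+|\mathbb E\nabla f|^2\big).$$

*(ii) For every $C^1$ map $F:\mathbb R^d\to\mathbb R^d$ with bounded derivative,*

$$\sum_i\operatorname{Cov}(F_i,x_i)\le t\,\mathbb E\|\nabla F\|_* .$$

*Proof*

By scaling, take $t=1$.

(i) Replacing $p$ by $P_\delta p$ and letting $\delta\to0$, we may assume that the measure is $e^{-U}$, with $U$ smooth and $\nabla^2U\succeq\mathrm{Id}$. Let $\mathcal A=\Delta-\nabla U\cdot\nabla$. The functions $\mathcal Ag$, $g\in C_c^\infty$, are dense among the mean-zero functions in $L^2(e^{-U})$ [7]. Hence

$$\operatorname{Var}f=\sup_g\big[2\,\mathbb E\,\nabla f\cdot\nabla g-\mathbb E(\mathcal Ag)^2\big].$$

The Brascamp–Lieb inequality [5] gives $\operatorname{Var}(\partial_ig)\le\mathbb E|\nabla\partial_ig|^2$. With Bochner's formula, this yields

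$$\mathbb E(\mathcal Ag)^2\ge\mathbb E|\nabla^2g|^2+\mathbb E|\nabla g|^2\ge2\,\mathbb E|\nabla g-\mathbb E\nabla g|^2+|\mathbb E\nabla g|^2 .$$

Optimizing separately over the mean and the centered part of $\nabla g$ proves (i).

(ii) By Caffarelli's theorem [6], a probability measure with a log-concave density relative to the standard Gaussian is the law of $S(Z)$ for a 1-Lipschitz map $S$. Let $Z_r=rZ+\sqrt{1-r^2}\,Z'$, where $Z'$ is an independent copy of $Z$. The Gaussian covariance identity gives

$$\sum_i\operatorname{Cov}(F_i,x_i)=\int_0^1\mathbb E\operatorname{tr}\big[\nabla F(S(Z))\,\nabla S(Z)\,\nabla S(Z_r)^\top\big]\,dr .$$

The last two factors have operator norm at most one, which proves (ii). $\square$

**Lemma 2**

*If $F(x,y)\in\mathbb R^d$ is $C^1$ with bounded derivative, then*

$$\mathbb E\big[\nabla u_t(Y_t)\cdot F(X,Y_t)\big]\le\mathbb E\big[\operatorname{tr}\partial_yF+\|\partial_xF\|_*\big](X,Y_t).$$

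*Proof*

Write $t\nabla u_t(Y_t)=(Y_t-X)+(X-a_t(Y_t))$. Apply Gaussian integration by parts to the first term, conditionally on $X$. Apply Lemma 1(ii) to the second, conditionally on $Y_t$. $\square$

The next lemma says that $R$ is jointly convex in the posterior mean and the logarithm of the noise variance. It is a variant of the (B)-theorem of [7]. A related extension of that theorem to non-symmetric convex sets appears in [2].

**Lemma 3**

*For all $y,y'\in\mathbb R^d$ and $t,t'>0$,*

$$R_{t'}(y')\ge R_t(y)+\nabla u_t(y)\cdot\big(a_{t'}(y')-a_t(y)\big)+\tfrac t2\Delta u_t(y)\log\frac{t'}t .$$

*Proof*

For $m\in\operatorname{int}K$ and $t=e^\tau$, define

$$\Lambda(m,\tau,\lambda)=\tfrac d2(\tau+\log2\pi)-\log\int e^{\lambda\cdot(x-m)-e^{-\tau}|x-m|^2/2}\,p(x)\,dx .$$

This equals $u_t(m+t\lambda)-\frac t2|\lambda|^2$ and is strictly concave in $\lambda$. Its maximum is attained at $\lambda=\nabla u_t(y)$, where $a_t(y)=m$. Hence $\mathcal R:=\max_\lambda\Lambda$ is smooth. By the envelope theorem,

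$$\mathcal R(m,\tau)=R_t(y),\qquad\nabla_m\mathcal R=\nabla u_t(y),\qquad\partial_\tau\mathcal R=\tfrac t2\Delta u_t(y).$$

It remains to show that $\mathcal R$ is convex.

Freeze $\lambda$ at the maximizer. Then $\Lambda(\cdot,\cdot,\lambda)$ touches $\mathcal R$ from below, so it suffices to show that its Hessian is nonnegative at the point of contact. Put $w=x-m$, which is centered under $\mu_{t,y}$. The second derivative in the direction $(v,b)\in\mathbb R^d\times\mathbb R$ is

$$\frac1t\Big(\frac{b^2}2\,\mathbb E|w|^2+|v|^2\Big)-\frac1{t^2}\operatorname{Var}\Big(\frac b2|w|^2+v\cdot w\Big).$$

This is nonnegative by Lemma 1(i). $\square$

### 3.3. Upper bound on the information gain

We use the Föllmer drift [15] and the fact that its flow contracts when $p$ is log-concave [17]. The main step compares this flow with the unperturbed observation at half the noise variance.

**Theorem 2**

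*In the setting of this section, $I\le2T-L$.*

*Proof*

For $0\le s\le\frac12$, let

$$V_s=X+B_s-\int_0^s\nabla u_{1-r}(V_r)\,dr,\qquad A_s=\nabla^2u_{1-s}(V_s).$$

By Itô's formula and the last identity in (5),

$$\mathbb ED_1(X)=\mathbb ED_{1/2}(V_{1/2})+\tfrac12\,\mathbb E\int_0^{1/2}\operatorname{tr}A_s\,ds .$$

Therefore

$$2\,\mathbb ED_1(X)=2\,\mathbb ER_{1/2}(V_{1/2})+\mathbb E\Gamma,\qquad\Gamma:=\tfrac12\operatorname{tr}A_{1/2}+\int_0^{1/2}\operatorname{tr}A_s\,ds. \tag{7}$$

Put $Y=Y_{1/2}$ and $F=Y-a_{1/2}(V_{1/2})$. Apply Lemma 3 with $t=t'=\frac12$, $y=Y$ and $y'=V_{1/2}$. After rearrangement,

$$u_{1/2}(Y)+\tfrac14|\nabla u_{1/2}(Y)|^2\le R_{1/2}(V_{1/2})+\nabla u_{1/2}(Y)\cdot F. \tag{8}$$

To estimate the last term, write $B_s=2s(Y-X)+\eta_s$. The Brownian bridge $\eta$ is independent of $(X,Y)$. For fixed $\eta$, the path $V$ solves an ordinary differential equation with parameters $(x,y)=(X,Y)$. Thus $F$ is a $C^1$ function of $(x,y)$, and the variation of $V$ satisfies

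$$\tfrac d{ds}\delta V_s=2(\delta y-\delta x)-A_s\,\delta V_s,\qquad\delta V_0=\delta x .$$

Let $Q_s$ solve $Q_s'=Q_sA_s$ with $Q_{1/2}=\mathrm{Id}-\frac12A_{1/2}$. By (2), every $Q_s$ has operator norm at most one. Variation of constants gives

$$\delta F=\delta y-Q_0\,\delta x-2\int_0^{1/2}Q_s\,ds\;(\delta y-\delta x).$$

Integrating by parts in $s$, we find

$$\partial_xF=\int_0^{1/2}(1-2s)\,Q_sA_s\,ds,\qquad\partial_yF=\tfrac12A_{1/2}+\int_0^{1/2}2s\,Q_sA_s\,ds .$$

Since $A_s\succeq0$, we have $\|Q_sA_s\|_*\le\operatorname{tr}A_s$. Hence $\operatorname{tr}\partial_yF+\|\partial_xF\|_*\le\Gamma$. Lemma 2, applied conditionally on $\eta$, gives

$$\mathbb E[\nabla u_{1/2}(Y)\cdot F]\le\mathbb E\Gamma .$$

By (6), $h$ is concave. Taking expectations in (8), and then using (7) and (3), we obtain

$$h(1)\le h(\tfrac12)+\tfrac14J(\tfrac12)\le\mathbb ER_{1/2}(V_{1/2})+\mathbb E\Gamma\le2\,\mathbb ED_1(X)+\log\|p\|_\infty .$$

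By (4), this is the claim. $\square$

### 3.4. Lower bound on the information gain

Put

$$j(t)=tJ(t),\qquad n=\nabla u_1(X),\qquad\zeta_t=(P_t\nabla u_t)(X).$$

By (2) and (6),

$$j'(t)=\mathbb E\operatorname{tr}\big[\nabla^2u_t\,(\mathrm{Id}-t\nabla^2u_t)\big](Y_t)\in[0,d/t].$$

For $0\le r\le t$, define

$$\omega_t(r)=\mathbb E\,|P_{t-r}\nabla^2u_t(Y_r)|^2 .$$

For each $k\ge1$, the process $r\mapsto P_{t-r}\nabla^ku_t(Y_r)$ is a martingale with integrand $P_{t-r}\nabla^{k+1}u_t(Y_r)$. The cases $k=1,2,3$ show that $\omega_t$ is nondecreasing and convex, and that

$$\mathbb E|\zeta_t|^2=J(t)-\int_0^t\omega_t(r)\,dr,\qquad\omega_t(t)=-J'(t),\qquad\omega_t'(t)=\mathbb E|\nabla^3u_t(Y_t)|^2. \tag{9}$$

**Lemma 4**

$$\mathbb E\Delta u_1(X)-J(1)\le\mathbb E|n|^2+\tfrac14\,j'(1).$$

*Proof*

We first bound $\zeta_t$. In (9), replace $\omega_t$ by its tangent at $r=t$; this is the variance inequality of Houdré and Kagan [13]. With (6), it gives

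$$\mathbb E|\zeta_t|^2\le J+tJ'+\tfrac{t^2}2J''-t^2\,\mathbb E\operatorname{tr}(\nabla^2u_t)^3 .$$

For $N=t\nabla^2u_t\succeq0$, we have $\operatorname{tr}N^3\ge2\operatorname{tr}N^2-\operatorname{tr}N$. Thus $t^2\,\mathbb E\operatorname{tr}(\nabla^2u_t)^3\ge-2tJ'-J$, and

$$\mathbb E|\zeta_t|^2\le2J+3tJ'+\tfrac{t^2}2J''=2j'+\tfrac t2\,j''. \tag{10}$$

Next apply Lemma 2 to $F(x,y)=a_1(x)$. Its derivative $\mathrm{Id}-\nabla^2u_1(x)$ is positive semidefinite. Moreover,

$$\mathbb E[\nabla u_t(Y_t)\cdot X]=\mathbb E[\nabla u_t(Y_t)\cdot a_t(Y_t)]=d-j(t).$$

The lemma therefore gives, for every $t>0$,

$$\mathbb E\Delta u_1(X)-j(t)\le\mathbb E[n\cdot\zeta_t]. \tag{11}$$

Let $w(t)=2t^2-\frac32t^3$. Multiply (11) by $2t$ and integrate over $(0,1)$. Using $2t\,n\cdot\zeta_t\le t^2|n|^2/w+w|\zeta_t|^2$ and (10), we get

$$\mathbb E\Delta u_1(X)-j(1)+\int_0^1t^2j'\,dt\le\mathbb E|n|^2\int_0^1\frac{t^2}w\,dt+\int_0^1w\Big(2j'+\frac t2j''\Big)dt .$$

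The first integral on the right equals $\frac23\log4<1$.

For the second, note that $2w-\frac12(tw)'=t^2$, that $w(1)=\frac12$, and that $twj'\to0$ as $t\to0$. Integration by parts shows that it equals $\frac14j'(1)+\int_0^1t^2j'\,dt$. Since $j(1)=J(1)$, the lemma follows. $\square$

**Theorem 3**

*In the setting of this section, $T\le I$.*

*Proof*

Write $\zeta=\zeta_1$, $\omega=\omega_1$, $J=J(1)$ and $c=(1-\log2)/2$. Also put $z=j'(1)=J-\omega(1)\ge0$.

*Step 1: an upper bound on $R_2$.* Condition on $X=x$. In this step and the next, expectations are conditional on that value. Let

$$m=P_1a_1(x)=x-\zeta\in\operatorname{int}K .$$

Choose $y'$ with $a_2(y')=m$, and put $\delta=y'-m$. Then $R_2(y')=u_2(y')-|\delta|^2/4$. With $\beta_r=P_{1-r}\nabla^2u_1(Y_r)$, the martingale representation above gives

$$a_1(Y_1)=m+B_1-\int_0^1\beta_r\,dB_r .$$

We use a drift of the type found in martingale embeddings [10]:

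$$v_s=-\frac\delta2-\int_0^s\frac{\beta_r\,dB_r}{2-r},\qquad U_s=y'+B_s+\int_0^sv_r\,dr .$$

Stochastic Fubini gives $U_1-a_1(Y_1)=-v_1$.

The process $u_{2-s}(U_s)$ has drift $\frac12|\nabla u|^2+\nabla u\cdot v_s\ge-\frac12|v_s|^2$. Hence

$$u_2(y')\le\mathbb Eu_1(U_1)+\tfrac12\int_0^1\mathbb E|v_s|^2\,ds .$$

Expanding $u_1$ about $Y_1$ and using (2), we also have

$$u_1(U_1)\le R_1(Y_1)+\tfrac12|U_1-a_1(Y_1)|^2 .$$

By Itô's isometry,

$$\tfrac12\,\mathbb E|v_1|^2+\tfrac12\int_0^1\mathbb E|v_s|^2\,ds=\frac{|\delta|^2}4+\frac12\int_0^1\frac{\mathbb E|\beta_r|^2}{2-r}\,dr .$$

Combining the last three displays gives

$$R_2(y')\le\mathbb ER_1(Y_1)+\frac12\int_0^1\frac{\mathbb E|\beta_r|^2}{2-r}\,dr. \tag{12}$$

*Step 2: a lower bound on $R_2$.* Since $m-a_1(x)=n-\zeta$, Lemma 3 with $(t,t',y)=(1,2,x)$ gives

$$R_2(y')\ge R_1(x)+|n|^2-n\cdot\zeta+\tfrac{\log2}2\,\Delta u_1(x)=D_1(x)-c\,\Delta u_1(x)+|n|^2-n\cdot\zeta. \tag{13}$$

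*Step 3: averaging.* Combine (12) and (13), and average over $X$. We have $\mathbb ER_1(Y_1)=h(1)-J/2$ and $\int_0^1dr/(2-r)=\log2$. By (4),

$$T-I\le c\big(\mathbb E\Delta u_1(X)-J\big)+\mathbb E\big[n\cdot\zeta-|n|^2\big]-\frac12\int_0^1\frac{J-\omega(r)}{2-r}\,dr. \tag{14}$$

Put $k(r)=\omega(1)-\omega(r)$. Then $J-\omega=z+k$, and (9) gives $\int_0^1k\,dr=\mathbb E|\zeta|^2-z$.

Since $\omega$ is convex, $k(r)/(1-r)$ is nondecreasing. So is $1/(2-r)$. Chebyshev's integral inequality, with the probability density $2(1-r)$, yields

$$\int_0^1\frac{k(r)}{2-r}\,dr\ge\int_0^1\frac{2(1-r)}{2-r}\,dr\int_0^1k\,dr=4c\,\big(\mathbb E|\zeta|^2-z\big).$$

Insert this bound and Lemma 4 into (14), and use $n\cdot\zeta-2c|\zeta|^2\le|n|^2/(8c)$. The result is

$$T-I\le-\Big(1-c-\frac1{8c}\Big)\mathbb E|n|^2-\frac{13\log2-9}8\,z .$$

Here $c+1/(8c)<0.97$ and $13\log2>9.01$. Both terms are therefore nonpositive. $\square$

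## 4. SHARPNESS AND APPLICATION TO DESIGN

### 4.1. Optimality of the constants

**Theorem 4**

*Fix $v>0$. Let $H=\mathrm{Id}$, and let the prior be uniform on the centered ball of radius $\sqrt{dv}$ in $\mathbb R^d$. Then*

$$\lim_{d\to\infty}\frac{T-L}{I-L}=\frac{\operatorname{arcsinh}(1/(2v))}{\log(1+1/v)} .$$

*The limit tends to $1/2$ as $v\to\infty$, and to $1$ as $v\to0$. Thus neither bound in $\frac12\le(T-L)/(I-L)\le1$ can be improved uniformly over dimensions and convex bodies.*

*Proof*

Stirling's formula gives $L/d\to\frac12\log v$. The entropy power inequality and the Gaussian maximum-entropy bound give

$$\tfrac d2\log\big(1+e^{2L/d}\big)\le I\le\tfrac d2\log(1+v).$$

Hence $(I-L)/d\to\frac12\log(1+1/v)$.

To find $T$, we compute $\Psi$. Let $\alpha\sqrt d$ be the component of $\theta$ along $\theta_0$, and let $\beta\sqrt d$ be the length of its orthogonal component. Under the prior, $(\alpha,\beta)$ has density proportional to $\beta^{d-2}$ on the half-disc $\alpha^2+\beta^2\le v$, $\beta>0$.

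Laplace's principle applies uniformly in $|\theta_0|/\sqrt d\in[0,\sqrt v]$, and $|\theta_0|^2/d\to v$ in probability. Thus, for $s>0$,

$$\frac{\Psi(s)}d\to\psi(s):=\min_{\alpha,\beta}\Big[-\log\frac\beta{\sqrt v}+\frac s2\big((\alpha-\sqrt v)^2+\beta^2\big)\Big],$$

where the minimum is over the half-disc. The objective is strictly convex, and its unconstrained minimizer lies outside the disc. The minimum is therefore attained on the arc. Writing $\alpha=\rho\sqrt v$, we get

$$\psi(s)=\min_{|\rho|<1}\big[-\tfrac12\log(1-\rho^2)+sv(1-\rho)\big].$$

The minimizer satisfies $\rho/(1-\rho^2)=sv$, and $\psi'(s)=v(1-\rho)$.

Concave functions converge together with their derivatives at points where the limit is differentiable. Taking $s=1$ gives

$$T/d\to-\tfrac12\log(1-\rho^2)=\tfrac12\log(v/\rho).$$

Finally, $1/\rho-\rho=1/v$, so $(T-L)/d\to\frac12\log(1/\rho)=\frac12\operatorname{arcsinh}(1/(2v))$. $\square$

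**Remark 1**

The inequality $T\le I$ can fail without convexity. Take $H=1$ and a uniform prior on two intervals that shrink to the points $\pm r$. Let $Z$ be standard Gaussian. In the limit,

$$\log2-T=O(r^2e^{-2r^2}),\qquad\log2-I\ge2\log2\cdot\mathbb P(Z>r).$$

Hence $T>I$ for large $r$ and short intervals.

It can also fail if a nonlinear model is replaced by its local linearization. Take $g(\theta)=\sqrt s\,(\cos\theta,\sin\theta)$, a uniform prior on $[0,4\pi]$, and unit noise. The local precision is $H=s$, so $T\ge L$. But $I=L-\log2+o(1)$ as $s\to\infty$.

### 4.2. Certified comparison of designs

For a linear model of full rank and a uniform prior on a convex body, the interval $[T,2T-L]$ contains $I$. It requires no computation beyond that in [4], although a sampled value of $T$ still carries its Monte Carlo error. A design can be discarded whenever its upper endpoint lies below the value of $T$ for another design.

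If a point estimate is preferred, (1) gives

$$\Big|\,L+\tfrac43(T-L)-I\,\Big|\le\tfrac13(I-L).$$

By Theorem 4, no other fixed multiple of $T-L$ has a smaller worst-case relative error.

Both $T$ and $L$ depend on the model only through $H$, so we may write $T(H)$ and $L(H)$. This gives bounds for nonlinear models.

**Corollary 1**

*Let $y=g(\theta_0)+\epsilon$, with the prior and noise of Section 2.1. Suppose that matrices $H_-\succeq0$ and $H_+\succ0$ satisfy*

$$\|\theta-\theta'\|_{H_-}\le\big|\Sigma_\epsilon^{-1/2}\big(g(\theta)-g(\theta')\big)\big|\le\|\theta-\theta'\|_{H_+}\qquad\text{for all }\theta,\theta'\in\Theta .$$

*Then $T(H_-)\le I\le2T(H_+)-L(H_+)$.*

*Proof*

Aishwarya and Li [1, Theorem 1.7] proved the following. For every random vector $X$, independent standard Gaussian $Z$, and 1-Lipschitz map $S:\mathbb R^n\to\mathbb R^n$, the entropy of $S(X)+Z$ is at most that of $X+Z$.

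By assumption, the maps

$$H_+^{1/2}\theta\;\mapsto\;\Sigma_\epsilon^{-1/2}g(\theta)\;\mapsto\;H_-^{1/2}\theta$$

are well defined and 1-Lipschitz. Pad the vectors with zeros to a common dimension, and extend the maps by Kirszbraun's theorem. It follows that $I$ lies between the information gains of the linear models with matrices $H_-$ and $H_+$. Now apply Theorem 1. $\square$

**Remark 2**

In the parameterization of [4], the prior of $(\eta_1,\eta_2)$ is uniform on a square. The logarithm of the Arrhenius rate constant at temperature $\vartheta$ is

$$\log k(\vartheta)=\text{const}+\eta_1\log f-\eta_2\,\frac{d_rE_0}{\mathcal R\vartheta},$$

where $\mathcal R$ now denotes the gas constant. Measurements of $\log k$ with Gaussian errors therefore fall under Theorem 1(a). They also fall under Theorem 1(b) as soon as two temperatures differ. The observable used in [4], the maximum rate of water formation, is nonlinear in the parameters and is covered only through Corollary 1.

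## 5. CONCLUSION

For linear models with Gaussian noise and compactly supported log-concave priors, noise-free data never overstate the expected information gain. When the model has full rank and the prior is uniform on a convex body, the truncated Gaussian approximation removes between one half and all of the Laplace error. This range is sharp over all dimensions, and the approximation thus provides its own error bound. We have not determined the best fraction in a fixed dimension or for rectangular priors. It also remains open which conditions on a nonlinear model would allow its local linearization to replace the global bounds in Corollary 1.
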